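\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bZ}{\mathbf Z}
\begin{document}

\title{A Vapnik--Chervonenkis Theorem for $\cC_{p,\cF}$-mixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Statistical applications require exponential inequalities that hold simultaneously for a whole class of functions. For $\cC_{p,\cF}$-mixing processes neither coupling nor symmetrization is available to obtain them. We determine, for every $p<\infty$, every test class $\cF$ and every mixing rate, the classes for which a distribution-free uniform law holds. They are exactly the classes that can be bracketed by balls of reproducing kernel Hilbert spaces. For any other class no estimator is uniformly consistent. Under long-range dependence the trade-off between width and radius of the brackets gives the minimax risk of every class up to constants. For classes of sets and bounded test functions we prove a dichotomy. Either the class contains arbitrarily good expanders, and the minimax risk stays above $1/6$ however fast the process mixes, or a uniform Bernstein-type inequality and the rate $n^{-1/2}$ hold for all geometrically mixing processes. The second alternative lies strictly between bounded bracketing numbers and finite VC dimension. As an application, the minimax rate for half-spaces in $\mathbb R^D$, $D\ge2$, is $n^{-2\gamma/(D+1)}$ if $p=2$ and the coefficients decay like $k^{-\gamma}$ with $\gamma<1/2$.
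\end{abstract}

\section{Introduction}\label{sec1}

A learning algorithm selects a function after it has seen the data. Its analysis therefore needs a bound for
\[
\|P_n-P\|_{\cH}=\sup_{h\in\cH}\Big|\frac1n\sum_{i=1}^n h(Z_i)-\int h\,dP\Big|,
\]
where $\cH$ is a class of functions and $P$ is the unknown law of the observations. For independent data it is known exactly when this quantity tends to zero uniformly in $P$. A class of sets has this property if and only if its VC dimension is finite, and the rate is then $n^{-1/2}$ (Vapnik and Chervonenkis, 1971; Dudley, 1978). Classes of functions were characterized by Dudley, Gin\'e and Zinn (1991). These results carry over to $\beta$-mixing processes, because distant blocks of such a process can be coupled with independent ones (Nobel and Dembo, 1993; Yu, 1994; Karandikar and Vidyasagar, 2002).

Many time series and dynamic systems are not $\beta$-mixing. Weaker conditions were proposed by Dedecker and Prieur (2005) and Maume-Deschamps (2006), and Hang and Steinwart (2017) used one of them to analyze kernel methods. Yuan and Dette (2022) placed these conditions, together with strong mixing, on the single scale of $\cC_{p,\cF}$-mixing. They proved Bernstein-type inequalities for one function and identified the lack of a coupling as a main obstacle for $p=1$.

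Without a coupling, two kinds of uniform results are available. Adams and Nobel (2010) and van Handel (2013) proved uniform convergence along each fixed ergodic process, but their theorems give no sample size that works for a family of processes. Quantitative results rest on sufficient conditions of entropy type; see Andrews and Pollard (1994), Dehling, Durieu and Tusche (2014) and the recent preprint arXiv:2612.26461. We are not aware of a necessary and sufficient condition for a distribution-free guarantee under $\cC_{p,\cF}$-mixing.

This paper provides such a condition. First, in Section~\ref{sec2}, we introduce brackets whose number is unrestricted but whose end points lie in a ball of a kernel space. Second, we show in Section~\ref{sec31} that these brackets characterize the uniform law for all $p<\infty$, and that they determine the minimax risk under long-range dependence. Third, in Section~\ref{sec32}, we prove the counterpart of the Vapnik--Chervonenkis theorem for classes of sets. Expanders take the place of shattered sets, and excluding them at a single scale already yields the rate of the independent case. Fourth, in Section~\ref{sec4}, we compute the minimax rate for half-spaces and show that the new condition differs from both classical ones.

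Several ideas are borrowed. Brackets with end points in a ball of a Banach space were used, together with a bound on their number, by Dehling, Durieu and Tusche (2014). Duality between sandwiching functions and indistinguishable distributions is standard in the theory of pseudorandomness (Bazzi, 2009), and Linial and Shraibman (2009) related Hilbert space factorizations to correlations with rectangles. The iteration in the proof of Theorem~\ref{thmsets} is a multiplicative weights argument, related to the dense model theorem of Reingold et al.\ (2008) and to the algorithm of Hardt and Rothblum (2010). All proofs are given in the appendix.

\section{$\cC_{p,\cF}$-mixing processes and kernel brackets}\label{sec2}

Let $(\bZ,\mathcal Z)$ be any measurable space. Let $\cF$ be a linear space of bounded measurable functions on $\bZ$ with a norm $\|f\|=\|f\|_\infty+|f|_{SN}$, and let $\cF_1$ be its unit ball. The semi-norm $|\cdot|_{SN}$ is arbitrary; the H\"older and total variation semi-norms are common choices. If $\cF$ consists of all bounded measurable functions and $|\cdot|_{SN}=0$, we speak of the \emph{supremum norm case}. Throughout, $1\le p<\infty$, $1/p+1/q=1$ and $Pf=\int f\,dP$. A \emph{rate} is a positive non-increasing sequence $C=(C(k))_{k\ge1}$ tending to zero.

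\begin{defn}[Yuan and Dette, 2022]\label{defmix}
Let $(Z_i)_{i\ge1}$ be a $\bZ$-valued process whose terms have a common law $P$. It is \emph{$\cC_{p,\cF}$-mixing} with rate $C$ if
\begin{equation}\label{mix}
\big\|E[f(Z_{i+k})\mid Z_1,\dots,Z_i]-Pf\big\|_p\le C(k)\|f\|\qquad(f\in\cF,\ i,k\ge1).
\end{equation}
It is \emph{geometrically} mixing if $C(k)=C_0e^{-bk^\gamma}$ for some $C_0,b,\gamma>0$.
\end{defn}

By the duality of $L_p$ and $L_q$, \eqref{mix} is equivalent to the covariance inequality in the original definition. The condition is weakest for $p=1$. A strongly mixing process satisfies it for $p=1$ and every $\cF$ as soon as $C(k)\ge4\alpha(k)$.

We denote by $\mathfrak M_p(C)$ the family of all processes in Definition~\ref{defmix}, with no restriction on $P$. Let $\cH$ be a countable class of measurable functions $h:\bZ\to[0,1]$. The minimax risk for estimating all the means $Ph$ is
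\begin{equation}\label{risk}
r_n=\inf_{\hat P}\ \sup_{\mathfrak M_p(C)}E\sup_{h\in\cH}\big|\hat P_h(Z_1,\dots,Z_n)-Ph\big| ,
\end{equation}
where the infimum runs over all families of measurable functions $\hat P_h:\bZ^n\to\mathbb R$.

For a finitely supported probability measure $\pi$ on $\cF_1$ and $R\ge0$, put
\[
B_q(\pi,R)=\Big\{c+\int a(f)f\,d\pi(f):\ c\in\mathbb R,\ \|a\|_{L_q(\pi)}\le R\Big\}.
\]
Up to additive constants, $B_2(\pi,R)$ is the ball of radius $R$ in the reproducing kernel Hilbert space with kernel $\int f(z)f(z')\,d\pi(f)$.

\begin{defn}\label{defbr}
The class $\cH$ has \emph{$(\varepsilon,R)$-brackets of type $p$} if the following holds for every probability measure $P$, every finite $\cH_0\subset\cH$ and every $\delta\in(0,1)$. There are a measure $\pi$ as above and a set $N$ with $P(N)\le\delta$ such that each $h\in\cH_0$ admits $l_h,u_h\in B_q(\pi,R)$ with
\[
l_h\le h\le u_h\ \text{ outside } N,\qquad P(u_h-l_h)\le\varepsilon .
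\]
Brackets of type $2$ are called \emph{kernel brackets}. We put
\[
\Omega_p(\eta)=\inf\{\varepsilon+\eta R:\ \cH\text{ has $(\varepsilon,R)$-brackets of type $p$}\}.
\]
\end{defn}

The kernel may depend on $P$, and the brackets are not counted. Only their radius has to be bounded. To explain the role of $\Omega_p$, let $Q$ be a random probability measure on $\bZ$ (a Markov kernel), let $P$ be a fixed one, and define
\begin{equation}\label{modulus}
d_p(Q,P)=\sup_{f\in\cF_1}\|Qf-Pf\|_p,\qquad
\omega_p(\eta)=\sup\big\{E\|Q-P\|_\cH:\ d_p(Q,P)\le\eta\big\}.
\end{equation}
The last supremum is taken over both $Q$ and $P$.

\begin{prop}\label{propdual}
For every $\eta>0$ we have $\frac12\,\omega_p(\eta)\le\Omega_p(\eta)\le6\,\omega_p(\eta)$.
\end{prop}

If $Q$ is the conditional law of $Z_{i+k}$ given the past, then $d_p(Q,P)$ is the coefficient in \eqref{mix}, where the supremum stands outside the expectation. The quantity $E\|Q-P\|_\cH$ has the form of the coefficients $\tau$ and $\tilde\beta$ of Dedecker and Prieur (2005), where it stands inside. Thus $\Omega_p$ is, up to universal constants, the cost of moving the supremum inside.

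\begin{rem}
In the supremum norm case one may use, in place of $B_2(\pi,R)$, the ball of radius $R$ of any separable reproducing kernel Hilbert space with a measurable kernel bounded by $1$, again up to additive constants. By Grothendieck's inequality such a ball satisfies $E\sup_u|Qu-Pu|\le K_GR\,d_1(Q,P)$, so the proof of Proposition~\ref{propdual} changes only by the factor $K_G$. This use of Grothendieck's inequality goes back to Dehling and Philipp (1982). We do not need it below.
\end{rem}

\section{Uniform Exponential Inequalities}\label{sec3}

We first treat arbitrary classes of functions and arbitrary norms. We then turn to classes of sets, where a weak hypothesis improves itself to the optimal rate.

\subsection{Classes of functions}\label{sec31}

\begin{theo}\label{thmchar}
For every $p\in[1,\infty)$, every $\cF$ and every rate $C$, the following statements are equivalent.
\begin{itemize}
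\item[(a)] There is a uniformly consistent estimator, that is, $r_n\to0$.
\item[(b)] $\sup_{\mathfrak M_p(C)}E\|P_n-P\|_\cH\to0$.
\item[(c)] For every $\varepsilon>0$ there is an $R<\infty$ such that $\cH$ has $(\varepsilon,R)$-kernel brackets.
\end{itemize}
\end{theo}

Condition (c) involves neither $p$ nor $C$. If it fails, no assumption on the speed of mixing can repair the failure. The theorem follows from a quantitative statement. For $s\ge p$ put $\kappa_s=\min\{1/2,1-1/s\}$ and
\[
\Delta_n(s)=16\sqrt s\;n^{-\kappa_s}\Big(1+\sum_{k\in\{1,2,4,\dots\},\ k<n}k^{\kappa_s}C(k)^{p/s}\Big).
\]

\begin{theo}\label{thmquant}
For all $n\ge1$,
\begin{equation}\label{twosided}
\tfrac1{72}\,\Omega_p\big(C(2n)\big)\le r_n\le\sup_{\mathfrak M_p(C)}E\|P_n-P\|_\cH\le2\,\Omega_p\big(\Delta_n(p)\big).
\end{equation}
The lower bound remains true if only stationary processes are admitted in \eqref{risk}. Moreover, every process in $\mathfrak M_p(C)$ satisfies, for all $s\ge p$,
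\begin{equation}\label{tail}
\PP\Big(\|P_n-P\|_\cH>2\,\Omega_p\big(e\Delta_n(s)\big)\Big)\le e^{-s}.
\end{equation}
\end{theo}

\begin{cor}\label{cor}
\begin{itemize}
\item[(a)] Let $p>1$ and $C(k)=k^{-\gamma}$ with $0<\gamma<\min\{1/2,1-1/p\}$. Then
\[
r_n\asymp\Omega_p(n^{-\gamma}),
\]
with constants that depend only on $p$ and $\gamma$. The empirical mean attains this rate.
\item[(b)] If $\cH$ has $(\varepsilon,R)$-brackets of type $p$, then every geometrically $\cC_{p,\cF}$-mixing process satisfies
\[
\PP\Big(\|P_n-P\|_\cH>2\varepsilon+cR\sqrt{x^{1+1/\gamma}/n}\Big)\le e^{-x}\qquad(x\ge1),
\]
where $c$ depends only on $p,C_0,b,\gamma$.
\end{itemize}
\end{cor}

The constants in part (a) do not depend on $\bZ$, $\cF$ or $\cH$. In this regime the minimax problem is therefore reduced, for every class, to a deterministic approximation problem. The stochastic term in part (b) has the order that Aimino and Freitas (2019) obtained for a single observable of a dynamic system.

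\subsection{Classes of sets}\label{sec32}

In this subsection we consider the supremum norm case, and $\cH$ is a class of sets, which we identify with their indicators. Let $\cH^\pm$ consist of the members of $\cH$ and their complements.

\begin{defn}\label{defexp}
An \emph{$\eta$-expander} in $\cH$ is a pair of a random set $H\in\cH^\pm$ and a random point $Z$, with law $P$ say, such that
\[
Z\in H\ \text{ a.s.},\qquad E[P(H)]\le\eta,\qquad \sup_{\|f\|_\infty\le1}E\big|E[f(Z)\mid H]-Pf\big|\le\eta .
\]
\end{defn}

The point always lies in the set, while an independent copy of it rarely does. Nevertheless, point and set are nearly independent in the sense of the strong mixing coefficient. In the language of graphs, the incidence relation between points and sets is sparse and supports a weighted expander.

\begin{theo}\label{thmsets}
Exactly one of the following two alternatives holds.
\begin{itemize}
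\item[(I)] The class $\cH$ contains an $\eta$-expander for every $\eta>0$. In this case $r_n\ge1/6$ for every $n$, every $p<\infty$ and every rate $C$.
\item[(II)] For some $\eta_0\in(0,1)$ the class $\cH$ contains no $\eta_0$-expander. In this case, for every geometrically $\cC_{1,\cF}$-mixing process and all $n,x\ge1$, the inequalities
\begin{align}
|P_n(H)-P(H)|&\le c\sqrt{\frac{P(H)(x+\log n)^{1+1/\gamma}}{n}}+c\,\frac{(x+\log n)^{1+1/\gamma}}{n}\quad\text{for all }H\in\cH,\label{bern}\\
\|P_n-P\|_\cH&\le c\sqrt{\frac{x^{1+1/\gamma}}{n}}\label{dkw}
\end{align}
hold with probability at least $1-e^{-x}$, where $c$ depends only on $\eta_0,C_0,b,\gamma$. Furthermore, there are $c',\tau>0$, depending only on $\eta_0$, such that
\begin{equation}\label{poly}
\Omega_p(\eta)\le c'\eta^{\tau}\qquad(\eta>0,\ 1\le p<\infty).
\end{equation}
\end{itemize}
\end{theo}

Under geometric mixing the minimax risk of a class of sets is thus either bounded away from zero or $O(n^{-1/2})$, as it is for independent data. By \eqref{poly} and \eqref{twosided}, alternative (II) also gives a polynomial rate under every algebraic mixing rate. By Theorem~\ref{thmchar}, it is equivalent to the existence of kernel brackets of every width.

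It is instructive to compare \eqref{bern} with the inequality in Section 3.2 of Yuan and Dette (2022). Their bound concerns one function, possibly unbounded. It has a polynomial remainder and needs a Cram\'er-type condition, which indicators do not satisfy. For polynomially small probabilities, \eqref{bern} gives a deviation of the same order for all sets of the class at once, and it remains valid for all smaller probabilities. Both \eqref{bern} and \eqref{dkw} apply in particular to geometrically strongly mixing processes.

\section{Half-spaces and Other Classes of Sets}\label{sec4}

We remain in the supremum norm case. The probabilities of half-spaces determine the Tukey depth and the errors of linear classifiers, which makes them a natural first application.

\begin{theo}\label{thmhalf}
Let $D\ge2$ and let $\cH$ be the class of closed half-spaces in $\mathbb R^D$ with rational coefficients. Then $\Omega_2(\eta)\asymp\eta^{2/(D+1)}$ for $0<\eta\le1$, with constants depending only on $D$. Consequently $\cH$ satisfies alternative (II), and for $p=2$ and $C(k)=k^{-\gamma}$ with $0<\gamma<1/2$,
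\[
r_n\asymp n^{-2\gamma/(D+1)} .
\]
\end{theo}

Under algebraic $\beta$-mixing, the exponent in the rate of Yu (1994) is the same for all VC classes. Theorem~\ref{thmhalf} shows that under $\cC_{2,\cF}$-mixing even a parametric class suffers from a curse of dimensionality, whichever estimator is used.

We next compare alternative (II) with the classical conditions. Let $N_{[\,]}(\varepsilon,P)$ be the usual $L_1(P)$-bracketing number of $\cH$. If $N_{[\,]}(1/4,P)\le N$ for all $P$, then truncating the end points to $[0,1]$ and summing over them gives $\omega_1(\eta)\le1/4+2N\eta$. Since an $\eta$-expander forces $\omega_1(\eta)\ge1-\eta$, alternative (II) holds. In turn, the proof of Theorem~\ref{thmsets} shows that (II) implies finite VC dimension. Neither implication can be reversed.

\begin{prop}\label{propex}
On a countable space there exist
\begin{itemize}
\item[(a)] a class of sets of VC dimension two that satisfies alternative (I);
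\item[(b)] a class of sets with $\sup_PN_{[\,]}(1/4,P)=\infty$ that satisfies alternative (II).
\end{itemize}
\end{prop}

The class in (a) consists of the lines of finite projective planes. Following Alon, Haussler and Welzl (1987), van Handel (2013) used such a class to show that VC classes can have large bracketing numbers. Part (b) shows that kernel brackets cannot be replaced by finitely many ordinary brackets in Theorem~\ref{thmchar}, even for sets.

\begin{rem}
The restriction $p<\infty$ is essential. For $p=\infty$ in the supremum norm case, \eqref{mix} bounds the total variation distance between the conditional and the marginal law on every finite partition. The coupling argument for $\beta$-mixing processes then applies, and every VC class obeys a distribution-free uniform law, including the class in (a).
\end{rem}

\section{Conclusions and Discussion}

We have characterized the classes whose means can be estimated uniformly from $\cC_{p,\cF}$-mixing data, $p<\infty$, without knowledge of the marginal distribution. The criterion is the existence of kernel brackets. For sets in the supremum norm case it amounts to the absence of expanders, and it implies a uniform Bernstein-type inequality and the rate $n^{-1/2}$ under geometric mixing.

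Some questions are not settled here. The processes in our lower bounds are regime-switching models and need not be strongly mixing, so for Rosenblatt's condition we prove only sufficiency. For real-valued classes under short-range dependence the two sides of \eqref{twosided} need not have the same order. Finally, we have not treated $p=\infty$ with a non-zero semi-norm.

\appendix
\section{Proof of Main Results}

We begin with two properties of the non-decreasing function $\omega_p$. Replacing $Q$ by $P+t(Q-P)$ shows that
\begin{equation}\label{scale}
\omega_p(t\eta)\ge t\,\omega_p(\eta)\qquad(0\le t\le1).
\end{equation}
Since $|Qf-Pf|\le2$ for $f\in\cF_1$, we have $d_1\le d_p\le2d_1^{1/p}$, and hence
\begin{equation}\label{pone}
\omega_p(\eta)\le\omega_1(\eta)\le\omega_p(2\eta^{1/p}).
\end{equation}
We use the minimax theorem of Kneser (1952) in the following form. If $X$ is a compact convex subset of a Hausdorff topological vector space, $Y$ is convex, and $\Phi:X\times Y\to\mathbb R$ is affine in each variable and continuous in the first, then $\max_X\inf_Y\Phi=\inf_Y\max_X\Phi$. We write $E_j$ for the conditional expectation given $Z_1,\dots,Z_j$, with $E_j=E$ for $j\le0$.

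\medskip
{\bf Proof of Proposition~\ref{propdual}.} Put $m_\pi(Q)=(\int|Qf-Pf|^p\,d\pi(f))^{1/p}$. By the duality of $L_p(\pi)$ and $L_q(\pi)$,
\begin{equation}\label{dualnorm}
\max_{u\in B_q(\pi,R)}(Q-P)u=R\,m_\pi(Q).
\end{equation}

\textbf{Step 1: (brackets bound the modulus).} Suppose that $\cH$ has $(\varepsilon,R)$-brackets of type $p$ and that $d_p(Q,P)\le\eta$. Apply Definition~\ref{defbr} to $\bar P=(P+EQ)/2$, a finite $\cH_0$ and $\delta\in(0,1)$. The functions $l_h,u_h$ oscillate by at most $2R$, and $N\ne\bZ$. With $M=1+2R$ we therefore have
\[
l_h-M1_N\le h\le u_h+M1_N\quad\text{everywhere}.
\]
The function $g_h=u_h-l_h+2M1_N$ is non-negative, so $Pg_h\le2\bar Pg_h\le2\varepsilon+4M\delta$. Now
\[
(Q-P)h\le(Q-P)u_h+Pg_h+MQ(N),\qquad (P-Q)h\le(P-Q)l_h+Pg_h+MQ(N).
\]
By Jensen's inequality $Em_\pi(Q)\le\eta$, and $EQ(N)\le2\delta$. Hence \eqref{dualnorm} gives $E\|Q-P\|_{\cH_0}\le R\eta+2\varepsilon+6M\delta$. Letting $\delta\downarrow0$ and $\cH_0\uparrow\cH$ yields $\omega_p(\eta)\le2\Omega_p(\eta)$.

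\textbf{Step 2: (construction of $\pi$).} Let $w>\omega_p(\eta)$. Fix $P$, a non-empty finite $\cH_0$ and $\delta\in(0,1)$, and now put $M=2|\cH_0|/\delta$. Let $\mathcal Q$ be the set of probability measures with a $P$-density bounded by $M$. It is convex, contains $P$, and is compact when the densities carry the weak topology of $L_2(P)$. The map $Q\mapsto Qf$ is continuous on $\mathcal Q$ for every bounded measurable $f$. For a Radon probability measure $\nu$ on $\mathcal Q$ put
\[
\Phi(\nu,\pi)=\int\Big(\|Q-P\|_{\cH_0}-w\,\eta^{-p}m_\pi(Q)^p\Big)\,d\nu(Q).
\]
Under $\nu$, $Q$ is a random probability measure; let $d=d_p(Q,P)$. Then $\sup_\pi\int m_\pi^p\,d\nu=d^p$, and by \eqref{scale}
\[
\int\|Q-P\|_{\cH_0}\,d\nu\le\omega_p(\eta)\max\{1,d/\eta\}\le\omega_p(\eta)+w\,\eta^{-p}d^p .
\]
Thus $\inf_\pi\Phi(\nu,\pi)\le\omega_p(\eta)<w$ for every $\nu$. The measures $\nu$ form a weak$^*$ compact convex set, so the minimax theorem provides one $\pi$ with $\Phi(\nu,\pi)\le w$ for all $\nu$. For point masses this says
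\[
\|Q-P\|_{\cH_0}\le w+w\,\eta^{-p}m_\pi(Q)^p\qquad(Q\in\mathcal Q).
\]
If $m_\pi(Q)\le\eta$, the right-hand side is at most $2w$. Otherwise we apply the inequality to $P+t(Q-P)$ with $t=\eta/m_\pi(Q)$. In both cases, with $R=2w/\eta$,
\begin{equation}\label{mmd}
\|Q-P\|_{\cH_0}\le2w+R\,m_\pi(Q)\qquad(Q\in\mathcal Q).
\end{equation}

\textbf{Step 3: (construction of the brackets).} Fix $h\in\cH_0$. By \eqref{dualnorm} and \eqref{mmd},
\[
\max_{Q\in\mathcal Q}\ \min_{v\in B_q(\pi,R)}(Q-P)(h-v)\le2w .
\]
Additive constants play no role here, and the coefficients $a$ of $v$ range over a compact set. By the minimax theorem there is a $v\in B_q(\pi,R)$ with $(Q-P)(h-v)\le2w$ for all $Q\in\mathcal Q$. Put $u_h=v+P(h-v)+2w$. Then $Pu_h=Ph+2w$, and $Q(h-u_h)\le0$ for all $Q\in\mathcal Q$. If the set $\{h>u_h\}$ had probability at least $1/M$, then $P$ conditioned on it would belong to $\mathcal Q$ and violate the last inequality. Hence $P(h>u_h)<1/M$.

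The same argument for $-h$ gives $l_h\in B_q(\pi,R)$ with $Pl_h=Ph-2w$ and $P(h<l_h)<1/M$. The union $N$ of the $2|\cH_0|$ exceptional sets has probability at most $\delta$. So $\cH$ has $(4w,2w/\eta)$-brackets of type $p$, and $\Omega_p(\eta)\le6w$. Finally let $w\downarrow\omega_p(\eta)$. \hfill$\Box$

\medskip
{\bf Proof of Theorem~\ref{thmquant}.}

\textbf{Step 1: (one function).} We show by a standard martingale decomposition that every process in $\mathfrak M_p(C)$ satisfies
\begin{equation}\label{moment}
\|P_nf-Pf\|_s\le\Delta_n(s)\qquad(f\in\cF_1,\ s\ge p).
\end{equation}
Martingale differences $\xi_1,\dots,\xi_m$ satisfy $\|\sum\xi_i\|_s^s\le2\sum\|\xi_i\|_s^s$ for $1\le s\le2$ (von Bahr and Esseen, 1965) and $\|\sum\xi_i\|_s^2\le(s-1)\sum\|\xi_i\|_s^2$ for $s\ge2$ (Rio, 2009). In both cases $\|\sum\xi_i\|_s\le2\sqrt s\,m^{1-\kappa_s}\max_i\|\xi_i\|_s$. For $X_i=f(Z_i)-Pf$ and $i\le n$ write
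\[
X_i=(X_i-E_{i-1}X_i)+\sum_{k\in\{1,2,4,\dots\},\ k<n}(E_{i-k}X_i-E_{i-2k}X_i).
\]
The first terms are martingale differences bounded by $2$. For fixed $k$, the terms $E_{i-k}X_i-E_{i-2k}X_i$ are martingale differences when $i$ runs through a residue class modulo $k$. Their $L_s$-norms are at most $4C(k)^{p/s}$, by \eqref{mix} and $|X_i|\le2$. There are $k$ classes with at most $2n/k$ elements each. Adding the resulting bounds and dividing by $n$ gives \eqref{moment}.

\textbf{Step 2: (upper bounds).} The empirical measure $P_n$ is a random probability measure with $d_p(P_n,P)\le\Delta_n(p)$. The last inequality in \eqref{twosided} follows from Proposition~\ref{propdual}, and the middle one is trivial.

Let $A$ be the event in \eqref{tail} and suppose that $\PP(A)>e^{-s}$. Under $\PP(\cdot\mid A)$ the $L_s$-norm, and hence the $L_p$-norm, of $P_nf-Pf$ is at most $e\Delta_n(s)$ for every $f\in\cF_1$. Therefore
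\[
E\big[\|P_n-P\|_\cH\mid A\big]\le\omega_p(e\Delta_n(s))\le2\Omega_p(e\Delta_n(s)),
\]
which contradicts the definition of $A$.

\textbf{Step 3: (lower bound).} Let $\eta=C(2n)/2$ and $d_p(Q,P)\le\eta$. Let $Q'$ equal $Q$ or $P$ according to an independent fair coin, and put $P'=EQ'$. Then $d_p(Q',P')\le2\eta$ and
\[
E\|Q'-P'\|_\cH=\tfrac12E\|Q-P'\|_\cH+\tfrac12\|P-P'\|_\cH\ge\tfrac12E\|Q-P\|_\cH .
\]
Take independent copies $Q_0,Q_1,\dots$ of $Q'$ and an independent $U$, uniform on $\{0,\dots,2n-1\}$. Put $j(i)=\lfloor(i+U)/(2n)\rfloor$. Given these variables, let the $Z_i$ be independent with laws $Q_{j(i)}$. This process is stationary with marginal $P'$. The conditional expectation of $f(Z_{i+k})$ given $U$, $Q_{j(i)}$ and $Z_1,\dots,Z_i$ equals $Q_{j(i)}f$ if $j(i+k)=j(i)$, and $P'f$ otherwise. So the left-hand side of \eqref{mix} is at most $C(2n)\|f\|$ for $k<2n$ and vanishes for $k\ge2n$. The process belongs to $\mathfrak M_p(C)$.

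Let $\hat P$ be an estimator with maximal risk $\rho$ over the stationary members of $\mathfrak M_p(C)$. Draw $Q'$ and apply $\hat P$ to $n$ independent observations from $Q'$. Since all i.i.d.\ sequences belong to $\mathfrak M_p(C)$, we have $E\|\hat P-Q'\|_\cH\le\rho$. The observations have the law of $(Z_1,\dots,Z_n)$ given $j(1)=j(n)$, an event of probability at least $1/2$. Hence also $E\|\hat P-P'\|_\cH\le2\rho$. It follows that $\frac12E\|Q-P\|_\cH\le3\rho$, that is,
\begin{equation}\label{lower}
r_n\ge\tfrac16\,\omega_p\big(C(2n)/2\big).
\end{equation}
By \eqref{scale} and Proposition~\ref{propdual} this is at least $\Omega_p(C(2n))/72$. \hfill$\Box$

\medskip
{\bf Proof of Theorem~\ref{thmchar}.} Condition (c) means that $\Omega_2(\eta)\to0$ as $\eta\downarrow0$. By Proposition~\ref{propdual} and \eqref{pone}, this is equivalent to $\omega_p(\eta)\to0$. Thus (a) implies (c) by \eqref{lower}. With $s=\max\{p,2\}$ we have $\Delta_n(s)\to0$ because $C(k)\to0$, and \eqref{moment} gives $E\|P_n-P\|_\cH\le\omega_p(\Delta_n(s))$. So (c) implies (b), and (b) trivially implies (a). \hfill$\Box$

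\medskip
{\bf Proof of Corollary~\ref{cor}.} In case (a) the sum defining $\Delta_n(p)$ is geometric, and $\Delta_n(p)\le c\,n^{-\gamma}$. By definition $\Omega_p(t\eta)\le t\,\Omega_p(\eta)$ for $t\ge1$, so the assertion follows from \eqref{twosided}. In case (b) take $s=\max\{x,p,2\}$. Splitting the sum at $k=s^{1/\gamma}$ shows that it is at most $c\,s^{1/(2\gamma)}$. Hence $\Delta_n(s)\le c\,(x^{1+1/\gamma}/n)^{1/2}$, and \eqref{tail} applies. \hfill$\Box$

\medskip
{\bf Proof of Theorem~\ref{thmsets}.} An $\eta$-expander is also an $\eta'$-expander for $\eta'>\eta$, so the two hypotheses are complementary. If $(H,Z)$ is an $\eta$-expander, the conditional law $Q$ of $Z$ given $H$ satisfies $d_1(Q,P)\le\eta$ and $E\|Q-P\|_\cH\ge1-\eta$. In case (I), monotonicity and \eqref{pone} therefore give $\omega_p(\eta)=1$ for all $\eta>0$, and \eqref{lower} yields $r_n\ge1/6$.

From now on we assume that there is no $\eta_0$-expander. The sign $\lesssim$ hides constants that depend only on $\eta_0,C_0,b,\gamma$, and $\zeta=1+1/\gamma$.

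\textbf{Step 1: (nets).} Suppose that $\cH$ shatters a finite set with at least $2\eta_0^{-3}$ points. Draw $m=\lceil\eta_0^{-2}\rceil$ of these points independently and uniformly. Let $H\in\cH$ cut out exactly the points drawn, and let $Z$ be one of the $m$ draws, chosen uniformly. The law $P$ of $Z$ is uniform, $P(H)\le\eta_0$, and $E|E[f(Z)\mid H]-Pf|\le m^{-1/2}\le\eta_0$ for $\|f\|_\infty\le1$. This would be an $\eta_0$-expander. So the VC dimension $v$ of $\cH$ is less than $2\eta_0^{-3}$.

By Haussler (1995), for every $P$ the class has an $\epsilon$-net in $L_1(P)$ with at most $e(v+1)(2e/\epsilon)^v$ elements. Hence there is a $\Gamma\ge1$, depending only on $\eta_0$, with the following property. Given $P$ and an integer $j\ge1$, there is a family $\mathcal N_j\subset\cH$ with $|\mathcal N_j|\le e^{\Gamma j}$ such that every $H\in\cH$ has an approximation $H_j\in\mathcal N_j$ with $P(H\triangle H_j)\le e^{-4j}$. We call the sets $H\setminus H_j$ and $H_j\setminus H$, $H\in\cH$, the \emph{residuals of level $j$}.

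\textbf{Step 2: (residuals contain few points).} This is the main step. Put $a=\eta_0/4$ and fix an integer
\[
K\ge a^{-2}\max\{4\log(4/a),\,8\Gamma\},
\]
depending only on $\eta_0$. Let $T\ge\log(1/(2a))$ be an integer, and let $W_1,\dots,W_K$ be random points with
\begin{equation}\label{weak}
\big\|E[f(W_i)\mid W_1,\dots,W_{i-1}]-Pf\big\|_1\le e^{-4KT}\|f\|_\infty\qquad(1\le i\le K,\ f\in\cF).
\end{equation}
We claim that
\begin{equation}\label{key}
\PP(\text{some residual of level $T$ contains }W_1,\dots,W_K)\le4e^{-a^2KT/8}.
\end{equation}
Removing one factor at a time by means of \eqref{weak}, we obtain for every function $\rho$ with $0\le\rho\le M$ and $P\rho\le1\le M$
\begin{equation}\label{product}
E\prod_{i=1}^K\rho(W_i)\le(P\rho)^K+KM^Ke^{-4KT}.
\end{equation}
For a measurable set $G$, let $\cE$ be the event that some $H\in\cH^\pm$ satisfies
\[
P(H\cap G)\le e^{-4T}\qquad\text{and}\qquad W_1,\dots,W_K\in H\cap G .
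\]
Every residual has the form $H\cap G$ with $H\in\cH^\pm$, where $G$ or its complement lies in $\mathcal N_T$. There are at most $2e^{\Gamma T}\le2e^{a^2KT/8}$ such sets $G$. So \eqref{key} follows once we show, for every $G$,
\begin{equation}\label{oneG}
\PP(\cE)\le2e^{-a^2KT/4}.
\end{equation}
If $P(G)<e^{-2T}$, then \eqref{product} with $\rho=1_G$ gives $\PP(\cE)\le2e^{-2KT}$. We may thus assume $P(G)\ge e^{-2T}$ and $\PP(\cE)>0$. On $\cE$, let $H$ be the first set with the stated properties in an enumeration of $\cH^\pm$.

We construct events $\cE=\cE_0\supset\cE_1\supset\dots\supset\cE_T$ and non-random probability densities $\rho_0,\dots,\rho_T$ with respect to $P$ such that
\begin{equation}\label{induct}
\PP(\cE_t)\ge(a/4)^t\,\PP(\cE),\qquad \rho_t\le e^{2at+2T}1_G,\qquad \prod_{i=1}^K\rho_t(W_i)\ge e^{a^2Kt/2}\ \text{ on }\cE_t .
\end{equation}
For $t=0$ take $\rho_0=1_G/P(G)$. Suppose that \eqref{induct} holds for some $t<T$, and let $P^{(t)}$ be the measure with density $\rho_t$. On $\cE_t$ we have
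\[
P^{(t)}(H)\le e^{2at+2T}e^{-4T}\le e^{-T}\le2a .
\]
Write $\bar f=K^{-1}\sum_{i=1}^Kf(W_i)$. There must be a function $f$ with $\|f\|_\infty\le1$ and
\begin{equation}\label{test}
E\big[\,|\bar f-P^{(t)}f|\ \big|\ \cE_t\big]>2a .
\end{equation}
To see this, suppose there is none. Work under $\PP(\cdot\mid\cE_t)$, let $Z=W_J$ for an independent uniform index $J$, and let $P^*$ be the law of $Z$. Then $|P^*f-P^{(t)}f|\le2a$ whenever $\|f\|_\infty\le1$. This gives $P^*(H)\le4a$. Since $E[f(Z)\mid H]=E[\bar f\mid H]$, it also gives $E|E[f(Z)\mid H]-P^*f|\le4a$. As $Z\in H$ and $4a=\eta_0$, the pair $(H,Z)$ would be an $\eta_0$-expander.

Take $f$ as in \eqref{test}. Because $|\bar f-P^{(t)}f|\le2$, this variable exceeds $a$ with conditional probability at least $a/2$. After replacing $f$ by $-f$ if necessary, the event $\cE_{t+1}=\cE_t\cap\{\bar f-P^{(t)}f>a\}$ satisfies $\PP(\cE_{t+1})\ge(a/4)\PP(\cE_t)$. Define
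\[
\rho_{t+1}=\rho_t\,e^{af}/P^{(t)}(e^{af}).
\]
Then $\rho_{t+1}\le e^{2a}\rho_t$. By Hoeffding's lemma $\log P^{(t)}(e^{af})\le aP^{(t)}f+a^2/2$. Hence, on $\cE_{t+1}$,
\[
\sum_{i=1}^K\log\frac{\rho_{t+1}(W_i)}{\rho_t(W_i)}\ge K\Big(a(\bar f-P^{(t)}f)-\frac{a^2}2\Big)\ge\frac{a^2K}2 .
\]
This proves \eqref{induct} for $t+1$.

Finally apply \eqref{product} to $\rho_T\le e^{3T}$. Together with \eqref{induct} it yields
\[
\PP(\cE)\,(a/4)^Te^{a^2KT/2}\le E\prod_{i=1}^K\rho_T(W_i)\le1+Ke^{-KT}\le2 .
\]
By the choice of $K$ we have $a/4\ge e^{-a^2K/4}$, and \eqref{oneG} follows.

\textbf{Step 3: (one set).} Consider a geometrically $\cC_{1,\cF}$-mixing process, a measurable set $A$ and $y\ge1$. We show that, with probability at least $1-3e^{-y}$,
\begin{equation}\label{scalar}
|P_n(A)-P(A)|\lesssim\sqrt{\frac{(P(A)+e^{-y})\,y^\zeta}{n}}+\frac{y^\zeta}{n}.
\end{equation}
We may assume $P(A)>0$. Choose an integer $1\le k\lesssim y^{1/\gamma}$ with $\sum_{l\ge k}C(l)^{1/2}\le e^{-y}$. Put $g_i=E_{i-k}1_A(Z_i)$ and $V=n^{-1}\sum_{i=1}^n(g_i-P(A))$. We have
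\[
g_i-P(A)=\sum_{l\ge k}(E_{i-l}-E_{i-l-1})1_A(Z_i).
\]
For fixed $l$ the summands are orthogonal in $i$ and have second moments at most $C(l)$. Therefore $\|V\|_2\le e^{-y}n^{-1/2}$, and $|V|\le(e^{-y}/n)^{1/2}$ with probability at least $1-e^{-y}$.

For $|\lambda|\le1$ let $Y_i=\lambda1_A(Z_i)-(\lambda+\lambda^2)g_i$. Since $e^\lambda\le1+\lambda+\lambda^2$, we have $E_{i-k}e^{Y_i}\le1$. So the product of the $e^{Y_i}$ over a residue class modulo $k$ has expectation at most $1$, and H\"older's inequality gives $E\exp(k^{-1}\sum_{i=1}^nY_i)\le1$. By Markov's inequality, with probability at least $1-e^{-y}$,
\[
\lambda\big(P_n(A)-P(A)\big)\le\lambda^2P(A)+2|\lambda V|+ky/n .
\]
The two choices $\lambda=\pm\min\{1,(ky/(nP(A)))^{1/2}\}$ give \eqref{scalar}.

\textbf{Step 4: (proof of \eqref{bern}).} Let $T=\lceil8a^{-2}(x+3+\log n)\rceil$. Then $T\ge\log(1/(2a))$ and $e^{-T}\le1/n$. Choose $1\le k\lesssim T^{1/\gamma}$ with $C(k)\le e^{-4KT}$. If a set contains $Z_i$ for at least $kK$ indices $i\le n$, then $K$ of these indices are congruent modulo $k$. There are at most $n^K$ increasing $K$-tuples of this kind, and the corresponding observations satisfy \eqref{weak}. By \eqref{key}, outside an event of probability at most $4(ne^{-a^2T/8})^K\le e^{-x}/4$, every residual of level $T$ has empirical measure at most $kK/n$. Then
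\begin{equation}\label{resid}
\sup_{H\in\cH}\big|(P_n-P)(H)-(P_n-P)(H_T)\big|\le\frac{2kK}{n}+e^{-4T}\lesssim\frac{T^{1/\gamma}}n .
\end{equation}
Next apply \eqref{scalar} to all members of $\mathcal N_T$ with $y=x+(\Gamma+4)T$. The total failure probability is at most $3e^{-x-4T}\le e^{-x}/4$. Since $P(H_T)+e^{-y}\le P(H)+2/n$ and $y\lesssim x+\log n$, this and \eqref{resid} prove \eqref{bern}.

\textbf{Step 5: (proof of \eqref{dkw}).} If $x>\log n$, then \eqref{dkw} follows from \eqref{bern} and $\|P_n-P\|_\cH\le1$. Let $x\le\log n$ and put $H_0=\emptyset$. For $1\le j\le T$ there are at most $2e^{2\Gamma j}$ sets of the form $H_j\setminus H_{j-1}$ or $H_{j-1}\setminus H_j$, each of probability at most $2e^{-4(j-1)}$. Apply \eqref{scalar} to them with $y=x+(2\Gamma+4)j$. The total failure probability is at most $\sum_{j\ge1}6e^{-x-4j}\le e^{-x}/4$. Summing over $j$ and adding \eqref{resid}, we get
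\[
\|P_n-P\|_\cH\lesssim\sum_{j\ge1}e^{-2j}\sqrt{\frac{(x+j)^\zeta}{n}}+\frac{T^{1+\zeta}}{n}\lesssim\sqrt{\frac{x^\zeta}{n}},
\]
because $T\lesssim\log n$. The three exceptional events together have probability less than $e^{-x}$.

\textbf{Step 6: (proof of \eqref{poly}).} As $\Omega_p\le1$, it suffices to consider small $\eta$. Put $T=\lfloor(4K)^{-1}\log(1/(2\eta))\rfloor$, which is then at least $\log(1/(2a))$. Let $d_1(Q,P)\le\eta$, and let $W_1,\dots,W_K$ be independent with law $Q$, given $Q$. By Jensen's inequality they satisfy \eqref{weak}.

Let $S$ be the supremum of $Q(A)$ over the residuals $A$ of level $T$. Given $Q$, the event in \eqref{key} has probability at least $S^K$. Hence $ES\le(ES^K)^{1/K}\le4e^{-a^2T/8}$, and
\[
E\|Q-P\|_\cH\le\sum_{G\in\mathcal N_T}E|Q(G)-P(G)|+2ES+e^{-4T}\le\eta e^{\Gamma T}+8e^{-a^2T/8}+e^{-4T}.
\]
Since $\eta\le e^{-4KT}$ and $K\ge\Gamma$, the right-hand side is at most $10e^{-a^2T/8}$. As $\Omega_p\le6\omega_1$, this proves \eqref{poly} with $\tau=a^2/(32K)$. \hfill$\Box$

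\medskip
The remaining proofs use the following observation. In the supremum norm case, disjoint measurable sets $A_1,A_2,\dots$ satisfy
\begin{equation}\label{disjoint}
\sum_jE|Q(A_j)-P(A_j)|^2\le d_2(Q,P)^2 .
\end{equation}
This follows by taking $f=\sum_j\pm1_{A_j}$ and averaging over independent signs.

\medskip
{\bf Proof of Theorem~\ref{thmhalf}.} By Proposition~\ref{propdual}, Corollary~\ref{cor} and Theorem~\ref{thmsets}, it suffices to show that $\omega_2(\eta)\asymp\eta^{2/(D+1)}$. In this proof, constants depend only on $D$.

\textbf{Step 1: (upper bound).} We use the hierarchical cuttings of Chazelle (1993). There is a constant $\varrho>1$ such that, for $N\ge\varrho^L$ hyperplanes in general position, there are families $\Xi_0=\{\mathbb R^D\},\Xi_1,\dots,\Xi_L$ of closed, possibly unbounded simplices with the following properties.
\begin{itemize}
\item Each $\Xi_i$ covers $\mathbb R^D$, its members have disjoint interiors, and $|\Xi_i|\lesssim\varrho^{Di}$.
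\item For $i\ge1$, each member of $\Xi_i$ is contained in one member of $\Xi_{i-1}$, its parent.
\item Each member of $\Xi_i$ is crossed by at most $N\varrho^{-i}$ hyperplanes, where crossing means meeting the interior.
\end{itemize}

Let $d_2(Q,P)\le\eta$, let $\cH_0\subset\cH$ be finite and let $L\ge1$. Map every atom of the algebra generated by $\cH_0$ to one of its points. This does not increase $d_2$, so we may assume that $Q$ and $P$ live on a fixed finite set $S$. Let $H\in\cH_0$ be a random half-space that attains $\|Q-P\|_{\cH_0}$.

Take $M\ge\max\{|\cH_0|,\varrho^L\}$ and replace each $G\in\cH_0$ by $\lceil M\,\PP(H=G)\rceil$ copies. Perturb the copies, keeping their traces on $S$, so that their boundaries avoid $S$ and are in general position. There are $N\in[M,2M]$ copies. Replace $H$ by one of its copies, chosen uniformly. Every copy then has probability at most $2/N$. For the cuttings of these $N$ hyperplanes, a given member of $\Xi_i$ is therefore crossed by $\partial H$ with probability at most $2\varrho^{-i}$.

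Assign each point of $S$ to one member of $\Xi_L$ containing it, and to the ancestors of that member. Let $S_\sigma$ be the set of points assigned to $\sigma$, and put $\xi_\sigma=(Q-P)(S_\sigma)$. If $\sigma$ is not crossed, then $S_\sigma$ lies inside $H$ or outside $H$. In any case $|(Q-P)(H\cap S_\sigma)|\le P(S_\sigma)+|\xi_\sigma|$. The set $S$ is partitioned by the sets $S_\sigma$ for which either $\sigma$ is not crossed but its parent is, or $\sigma$ is a crossed member of $\Xi_L$. Hence
\[
|(Q-P)(H)|\le\sum_{i=1}^L\ \sum_{\sigma\in\Xi_i:\ \text{parent crossed}}|\xi_\sigma|+\sum_{\sigma\in\Xi_L:\ \sigma\text{ crossed}}P(S_\sigma).
\]
The $i$-th inner sum has $O(\varrho^{(D-1)i})$ terms in expectation. The Cauchy--Schwarz inequality and \eqref{disjoint} give
\[
E\|Q-P\|_{\cH_0}\lesssim\eta\sum_{i=1}^L\varrho^{(D-1)i/2}+\varrho^{-L}\lesssim\eta\varrho^{(D-1)L/2}+\varrho^{-L}.
\]
Choose $L$ with $\varrho^{-L}\asymp\eta^{2/(D+1)}$ and let $\cH_0\uparrow\cH$.

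\textbf{Step 2: (lower bound).} Let $\varphi$ be a smooth function supported in $(-1,1)$ with $\varphi^{(D-1)}(0)\ne0$, scaled so that $\psi=\varphi^{(D)}$ satisfies $|\psi|\le1$. Then $\int\psi=0$ and $\int_0^\infty\psi\ne0$, and the Fourier transform satisfies $|\hat\psi(\xi)|^2\lesssim\min\{1,|\xi|^{2D}\}\le|\xi|^{D-1}$.

Write $z=(z',z_D)$, and let $P$ be uniform on the box $[0,1]^{D-1}\times[-1,D+1]$. Let $(s,t)$ be uniform on $[0,1]^{D-1}\times[0,1]$. For $0<\epsilon\le1$ let $Q$ have the $P$-density
\[
1+\psi\big((z_D-\langle s,z'\rangle-t)/\epsilon\big).
\]
The half-space $\{z_D\ge\langle s,z'\rangle+t\}$, approximated by rational ones, shows that $\|Q-P\|_\cH\gtrsim\epsilon$.

Let $\|f\|_\infty\le1$, and set $f=0$ outside the box. Then $(D+2)(Qf-Pf)=F(s,t)$, where
\[
F(s,t)=\int f(z)\,\psi\big((z_D-\langle s,z'\rangle-t)/\epsilon\big)\,dz .
\]
The Fourier transform of $F$ in $t$ is $\epsilon\hat\psi(-\epsilon\xi)\hat f(-\xi s,\xi)$. Plancherel's theorem and the substitution $y=-\xi s$ give
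\[
\int_{\mathbb R^D}F^2=\iint\epsilon^2|\hat\psi(\epsilon\xi)|^2|\xi|^{1-D}|\hat f(y,\xi)|^2\,dy\,d\xi\lesssim\epsilon^{D+1}\int f^2\lesssim\epsilon^{D+1}.
\]
Thus $d_2(Q,P)\lesssim\epsilon^{(D+1)/2}$. Taking for $\epsilon$ a small multiple of $\eta^{2/(D+1)}$ completes the proof. \hfill$\Box$

\medskip
{\bf Proof of Proposition~\ref{propex}.} (a) Let $\bZ$ be the disjoint union of the projective planes over $\mathbb F_\ell$, $\ell$ prime, and let $\cH$ consist of their lines. Two points lie on at most one line, so no three points are shattered, while two points of one plane are. In the plane of order $\ell$ let $H$ be a uniform line and $Z$ a uniform point on it. Then $P$ is uniform and $P(H)\le1/\ell$. Each point lies on $\ell+1$ lines and each pair of points on exactly one. Hence the variance of $E[f(Z)\mid H]$ equals $\ell(\ell+1)^{-2}\,\mathrm{Var}f(Z)$, and $(H,Z)$ is an $\ell^{-1/2}$-expander.

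(b) \textbf{Step 1: (construction).} Let $\theta=10^{-3}$. We identify vectors in $\mathbb F_2^m$ with their supports and write $\chi_I(v)=(-1)^{|I\cap v|}$. For all large $m$ there is a set $V_m$ of $m^2$ vectors such that, for distinct $v,v'\in V_m$ and all $I\subset\{1,\dots,m\}$,
\begin{equation}\label{Vm}
\frac{\theta m}2\le|v|\le2\theta m,\qquad|v\cap v'|\le2\theta^2m,\qquad\Big|\frac1{m^2}\sum_{v\in V_m}\chi_I(v)-(1-2\theta)^{|I|}\Big|\le\frac2{\sqrt m}.
\end{equation}
Indeed, by Hoeffding's inequality and the union bound, $m^2$ independent vectors with independent Bernoulli$(\theta)$ coordinates have these properties with probability tending to one. Let $\bZ$ be the disjoint union of these cubes, and let $\cH$ consist of the sets $H_x=x+V_m$, $x\in\mathbb F_2^m$.

\textbf{Step 2: (the bracketing numbers are unbounded).} Let $P$ be uniform on $\mathbb F_2^m$, and suppose that $N$ brackets of width $1/4$ cover $\cH$. One of them contains $H_x$ for all $x$ in a set $A$ with $P(A)\ge1/N$. Its upper end point dominates the indicator of $A+V_m$ and has mean at most $1/4+m^22^{-m}\le1/2$. So the complement $B$ of $A+V_m$ in the cube satisfies $P(B)\ge1/2$.

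Let $X$ have law $P$. If $\xi$ is independent of $X$ and uniform on $V_m$, then $\PP(X\in A,X+\xi\in B)=0$. By Parseval's identity and \eqref{Vm}, this probability is at most $2m^{-1/2}$ if $\xi$ has independent Bernoulli$(\theta)$ coordinates instead. For such $\xi$, Borell's reverse hypercontractive inequality (see Mossel et al., 2006) states that
\[
\PP(X\in A,\ X+\xi\in B)\ge\big(P(A)P(B)\big)^{1/(2\theta)}.
\]
Hence $(2N)^{-1/(2\theta)}\le2m^{-1/2}$, which forces $N\to\infty$ as $m\to\infty$.

\textbf{Step 3: (alternative (II) holds).} Put $\mathrm{dist}(x,z)=|x+z|/(2\theta m)$ within $\mathbb F_2^m$, and $\mathrm{dist}=\infty$ between different cubes. Let $B(x,r)$ denote the closed ball, so that $H_x\subset B(x,1)$. Let $d_2(Q,P)\le\eta$ and $t>0$. Call $x$ \emph{heavy} if $P(B(x,2))\ge e^{-2t}$, and \emph{light} otherwise.

On each cube take $\chi_I$ times an independent random sign, where $I$ contains each coordinate independently with probability $(1-e^{-t/(2\theta m)})/2$. This defines a random function $f:\bZ\to\{-1,1\}$ with $E[f(x)f(z)]=e^{-t\,\mathrm{dist}(x,z)}$. Consequently the functions $u_x=e^{t-t\,\mathrm{dist}(x,\cdot)}$ satisfy $E\sup_x|(Q-P)u_x|\le e^t\eta$. Moreover $1_{H_x}\le u_x$, and $Pu_x\le2e^{-t}$ for light $x$. Thus
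\[
E\sup_{x\text{ light}}|(Q-P)(H_x)|\le2e^{-t}+e^t\eta .
\]

Choose a maximal family of heavy points with mutual distances greater than $4$. It has at most $e^{2t}$ members, and every heavy point lies in $B(o,4)$ for one of its members $o$. Fix $o$ and let $y\in B(o,5)$. We claim that fewer than $80$ vectors $v\in V_m$ satisfy $\mathrm{dist}(y+v,o)\le\mathrm{dist}(y,o)$. Each such $v$ shares at least $|v|/2\ge\theta m/4$ coordinates with $y+o$. If there were $80$ of them, Bonferroni's inequality and \eqref{Vm} would give
\[
|y+o|\ge20\theta m-6320\,\theta^2m>10\theta m,
\]
contrary to $y\in B(o,5)$.

For $x\in B(o,4)$ split $H_x$ into its outer part, consisting of the points farther from $o$ than $x$, and its inner part. By the claim, the inner part has fewer than $80$ points. So \eqref{disjoint}, applied to singletons, bounds the expected supremum of $|Q-P|$ over the inner parts by $80\eta$. Also by the claim, each point $z$ belongs to fewer than $80$ outer parts. Number them for each $z$, and let $A_{x,i}$ be the set of those $z$ for which the outer part of $H_x$ has number $i$. For fixed $i$ the sets $A_{x,i}$ are disjoint, so \eqref{disjoint} gives the bound $80\eta$ for the outer parts as well. Altogether,
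\[
\omega_2(\eta)\le2e^{-t}+e^t\eta+160\,e^{2t}\eta\qquad(t>0).
\]
Hence $\omega_2(\eta)\to0$ as $\eta\downarrow0$, which excludes alternative (I). \hfill$\Box$

\section*{References}
\small

T. M. Adams and A. B. Nobel (2010). Uniform convergence of Vapnik--Chervonenkis classes under ergodic sampling. \emph{Ann. Probab.} 38, 1345--1367.

R. Aimino and J. M. Freitas (2019). Large deviations for dynamical systems with stretched exponential decay of correlations. \emph{Port. Math.} 76; arXiv:1812.09742.

N. Alon, D. Haussler and E. Welzl (1987). Partitioning and geometric embedding of range spaces of finite Vapnik--Chervonenkis dimension. \emph{Proc. 3rd Symposium on Computational Geometry}, 331--340.

D. W. K. Andrews and D. Pollard (1994). An introduction to functional central limit theorems for dependent stochastic processes. \emph{Int. Stat. Rev.} 62, 119--132.

B. von Bahr and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.

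L. Bazzi (2009). Polylogarithmic independence can fool DNF formulas. \emph{SIAM J. Comput.} 38, 2220--2272.

B. Chazelle (1993). Cutting hyperplanes for divide-and-conquer. \emph{Discrete Comput. Geom.} 9, 145--158.

J. Dedecker and C. Prieur (2005). New dependence coefficients. Examples and applications to statistics. \emph{Probab. Theory Related Fields} 132, 203--236.

H. Dehling, O. Durieu and M. Tusche (2014). Approximating class approach for empirical processes of dependent sequences indexed by functions. \emph{Bernoulli} 20, 1372--1403.

H. Dehling and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.

R. M. Dudley (1978). Central limit theorems for empirical measures. \emph{Ann. Probab.} 6, 899--929.

R. M. Dudley, E. Gin\'e and J. Zinn (1991). Uniform and universal Glivenko--Cantelli classes. \emph{J. Theoret. Probab.} 4, 485--510.

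R. van Handel (2013). The universal Glivenko--Cantelli property. \emph{Probab. Theory Related Fields} 155, 911--934.

H. Hang and I. Steinwart (2017). A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning. \emph{Ann. Statist.} 45, 708--743.

M. Hardt and G. N. Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. \emph{Proc. 51st FOCS}, 61--70.

D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 217--232.

R. L. Karandikar and M. Vidyasagar (2002). Rates of uniform convergence of empirical means with mixing processes. \emph{Statist. Probab. Lett.} 58, 297--307.

H. Kneser (1952). Sur un th\'eor\`eme fondamental de la th\'eorie des jeux. \emph{C. R. Acad. Sci. Paris} 234, 2418--2420.

V. Maume-Deschamps (2006). Exponential inequalities and functional estimations for weak dependent data; applications to dynamical systems. \emph{Stoch. Dyn.} 6, 535--560.

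E. Mossel, R. O'Donnell, O. Regev, J. E. Steif and B. Sudakov (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel J. Math.} 154, 299--336.

A. Nobel and A. Dembo (1993). A note on uniform laws of averages for dependent processes. \emph{Statist. Probab. Lett.} 17, 169--172.

O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan (2008). Dense subsets of pseudorandom sets. \emph{Proc. 49th FOCS}, 76--85.

E. Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22, 146--163.

\emph{The empirical process of strongly mixing data} (2026). Preprint, arXiv:2612.26461.

V. N. Vapnik and A. Ya. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 264--280.

B. Yu (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 94--116.

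Z. Yuan and H. Dette (2022). Exponential inequalities for some mixing processes and dynamic systems. arXiv preprint.

\end{document}
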